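# A Product Law for Minimax Optimization with Separately Compressed Gradients: A Lower Bound and a Matching Algorithm for Quadratic Duals

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed minimax algorithms save communication by compressing two gradients, one for each player, and they usually correct the compression with error feedback. We study what the two compressors cost without this correction. We consider smooth nonconvex-strongly-concave problems with condition number $\kappa$ and noiseless gradients. The averaged compressed gradients are assumed to be contractions with parameters $\alpha_x$ and $\alpha_y$.

We prove that, in high dimension and for worst-case compressors, every deterministic algorithm without error feedback needs $\Omega(\kappa^{q}\epsilon^{-2})$ rounds to find an $\epsilon$-stationary point, where

$$q=\frac12\cdot\frac{\pi}{\pi-\arccos\sqrt{\alpha_x}}\cdot\frac{\pi}{\pi-\arccos\sqrt{\alpha_y}} .$$

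Each compressor therefore multiplies the uncompressed exponent $1/2$ by its own factor. For objectives that are quadratic in the dual variable, we give a momentum algorithm that matches this bound up to logarithmic factors for every fixed $\alpha_x,\alpha_y\in(0,1]$. For general objectives, the optimal exponent lies in $[q,2]$, so it tends to $2$ as both parameters tend to zero. With error feedback, the dual-quadratic problems take only $\tilde O(\sqrt\kappa\,\epsilon^{-2}/\min\{\alpha_x,\alpha_y\})$ rounds.

## 1 Introduction

Robust training, policy evaluation and AUC maximization all lead to minimax problems. When the data are spread over $K$ workers, the problem is

$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^{d'}} f(x,y)\triangleq\frac1K\sum_{k=1}^K f^{(k)}(x,y). \tag{1}$$

We take $f$ to be $L$-smooth, possibly nonconvex in $x$, and $\mu$-strongly concave in $y$. We write $\kappa=L/\mu$ and $\Phi(x)=\max_y f(x,y)$. The goal is a point with $\|\nabla\Phi(x)\|\le\epsilon$, starting from an initial gap of at most $\Delta$.

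[Zhang *et al.*, 2023] proposed to compress the primal and dual messages separately, with error feedback on each. They asked how the compression operator affects convergence. They gave upper bounds for two algorithms, assuming that the average of the compressed messages is a contraction of the true average. They also observed experimentally that removing error feedback is harmful.

Two questions remain. *1) Is error feedback needed under their assumption?* The assumption already makes the averaged message a descent direction, so plain methods converge without feedback. Any benefit must lie in the rate. *2) How do the two compressors interact?* Without compression, two-timescale gradient descent ascent has a $\kappa^2$ guarantee, while the optimal dependence is $\sqrt\kappa$. The optimal methods couple the two players tightly, so an error in either gradient affects both.

We answer both questions through one exponent. For $\bullet\in\{x,y\}$, define

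$$\varphi_\bullet=\arcsin\sqrt{\alpha_\bullet},\qquad a_\bullet=1+\frac{2\varphi_\bullet}{\pi}\in(1,2],\qquad q=\frac{2}{a_xa_y}. \tag{2}$$

This is the exponent in the abstract. Our contributions, all under the averaging assumption and with noiseless gradients, are as follows.

- We prove that deterministic algorithms without error feedback need $\Omega(\kappa^qL\Delta/\epsilon^2)$ rounds, for worst-case compressors in high dimension. The constant is absolute, and the server may use unlimited memory and computation.
- We attain this bound, up to logarithmic factors for fixed $\alpha_x,\alpha_y$, whenever $f$ is quadratic in $y$. This class contains our hard instances, so $q$ is its exact exponent.
- We show that error feedback restores the exponent $1/2$ on the same class. Under aggressive compression, the gap between the two exponents approaches $3/2$.

For objectives that are not quadratic in $y$, we do not determine the exact exponent. We place it between $q$ and $2$.

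## 2 Related Works

### 2.1 Minimax Optimization Algorithms

[Lin *et al.*, 2020a] proved the $O(\kappa^2\epsilon^{-2})$ rate of two-timescale gradient descent ascent. [Lin *et al.*, 2020b] obtained $\tilde O(\sqrt\kappa\,\epsilon^{-2})$. The matching lower bounds of [Zhang *et al.*, 2021a] and [Li *et al.*, 2021] correspond to the case $\alpha_x=\alpha_y=1$ of Theorem 1. The dependence on $\kappa$ under unbiased noise was settled recently [Zhang *et al.*, 2026].

Our lower bound follows [Li *et al.*, 2021] in placing a long inner chain inside each link of a nonconvex chain. The outer chain is a variant of the one in [Carmon *et al.*, 2021], and we use the resisting oracle as presented in [Carmon *et al.*, 2020]. The new part is an inner chain that runs through both players and uses both compression errors.

### 2.2 Compressed and Inexact Gradient Algorithms

Error feedback is analyzed in [Stich *et al.*, 2018; Richtárik *et al.*, 2021], and for variational inequalities in [Beznosikov *et al.*, 2022]. [Huang *et al.*, 2022] proved lower bounds for compressed minimization and nearly matched them by compressing the residual repeatedly. Corollary 1 uses that device.

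Without feedback, a contraction acts as a gradient oracle with relative error. The closest works are in this model. [Vasin *et al.*, 2025] measure the error jointly over both gradients of a strongly monotone problem. They show that gradient descent ascent tolerates relative errors below $1/\kappa$, and that extragradient tolerates errors of order $1/\sqrt\kappa$. [Vasin and Gasnikov, 2026] apply potential theory to lower bounds for gradient methods with relative errors. We treat a nonconvex primal problem with two separate relative errors, each of any size below one.

Frequency-domain analysis of optimization methods appears in [Lessard *et al.*, 2016; Zhang *et al.*, 2021b; Gannot, 2022]. We also borrow three ideas from control theory: the trade-off between gain and phase [Bode, 1945], frequency-dependent scalings [Doyle, 1982], and integral quadratic constraints [Megretski and Rantzer, 1997].

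## 3 Methodology

### 3.1 Problem Setup

**Definition 1.** A map $\mathcal C$ is an $\alpha$-contraction if $\|v-\mathcal C(v)\|^2\le(1-\alpha)\|v\|^2$ for all $v$.

**Assumption 1.** The gradient $\nabla f$ is $L$-Lipschitz on $\mathbb R^d\times\mathbb R^{d'}$, and each $f(x,\cdot)$ is $\mu$-strongly concave.

Let $y^*(x)=\arg\max_y f(x,y)$. Then $y^*$ is $\kappa$-Lipschitz, $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$, and $\Phi$ is $2\kappa L$-smooth [Lin *et al.*, 2020a].

**Assumption 2.** We have $\Phi(0)-\inf\Phi\le\Delta$ and $\|y^*(0)\|\le R$.

**Assumption 3.** For $\bullet\in\{x,y\}$, the compressor $\mathcal C_\bullet$ satisfies

$$\Big\|\frac1K\sum_k v^{(k)}-\frac1K\sum_k\mathcal C_\bullet(v^{(k)})\Big\|^2\le(1-\alpha_\bullet)\Big\|\frac1K\sum_kv^{(k)}\Big\|^2$$

for all vectors $v^{(1)},\dots,v^{(K)}$.

This is Assumption 4 of [Zhang *et al.*, 2023]. It holds for every contraction when $K=1$, and for linear contractions for every $K$. It can fail for Top-$k$ with heterogeneous workers. Our upper bounds use it only on the vectors actually compressed. We write $\alpha=\min\{\alpha_x,\alpha_y\}$.

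**Definition 2.** In each round of a *feedback-free algorithm*, the server broadcasts a point $(x,y)$ and receives

$$G_\bullet(x,y)=\frac1K\sum_k\mathcal C_\bullet\big(\nabla_\bullet f^{(k)}(x,y)\big),\qquad\bullet\in\{x,y\}.$$

The queries and the output may be arbitrary functions of earlier replies. The algorithm knows $L,\mu,\Delta,R,\epsilon,\alpha_x,\alpha_y$, but nothing else about $f$ or the compressors.

By Assumption 3,

$$\|G_\bullet-\nabla_\bullet f\|^2\le(1-\alpha_\bullet)\|\nabla_\bullet f\|^2 . \tag{3}$$

**Definition 3.** The objective is *dual-quadratic* if $f(x,\cdot)$ is a quadratic polynomial for every $x$.

Under Assumption 1, such an objective has the form

$$f(x,y)=h(x)+\langle x,By\rangle+\langle p,y\rangle-\tfrac12\langle y,Cy\rangle, \tag{4}$$

where $h$ is $L$-smooth and possibly nonconvex, $\|B\|\le L$, and $\mu I\preceq C\preceq LI$. Indeed, $\nabla f(x,y)-\nabla f(x',y)$ is bounded in $y$. Its dual block forces the quadratic coefficient to be constant, and its primal block then forces the linear coefficient to be affine in $x$. Consequently, $\Phi-h$ is a convex quadratic with Hessian $H=BC^{-1}B^\top$.

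### 3.2 Gradient Descent Ascent with Filtered Momentum

We now describe the algorithm for (4). Dividing $f$ by $L$, we assume $L=1$.

We identify a sequence $(u_t)_{t\ge0}$ with the series $u(w)=\sum_tu_tw^t$, and write $[u]_t=u_t$. Multiplication by a scalar power series is then a momentum rule. For example, ordinary momentum with decay $\beta$ is multiplication by $1/(1-\beta w)$.

**Parameters.** Let $C_0$ be a sufficiently large absolute constant, and set

$$\eta=\min\Big\{\frac{\alpha}{100},\frac1{\log(e\kappa)}\Big\},\qquad \hat a_\bullet=a_\bullet-4\eta,\qquad t_\bullet=\cos(\varphi_\bullet-2\eta),$$

$$\omega_1=(\eta^{14}/\kappa)^{1/\hat a_y},\qquad\omega_0=\omega_1^{2/\hat a_x},\qquad m=\lceil C_0\log(\kappa/\eta)\rceil .$$

Then $1\le\hat a_\bullet\le2$, $\eta\le t_\bullet\le1$ and $\omega_0\le\omega_1\le\eta^7$.

**Filters.** With $\zeta=1-w$, define

$$M_x=\eta^8\frac{(\zeta+\omega_1)^2}{(\zeta+\omega_0)^{\hat a_x}},\qquad M_y=\frac{\eta^8E}{(\zeta+\omega_1)^{\hat a_y}},\qquad E=\Big(1+\frac{\omega_1/m}{\zeta+\omega_1/m}\Big)^m,$$

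$$N=\Big(\frac{\zeta+\omega_0}{(\zeta+\omega_1)^2}\Big)^{1-\eta},\qquad D_\bullet=\Big(\frac{NM_\bullet}{t_\bullet}\Big)^{1/2},\qquad\tau=\frac1{1-\rho w}.$$

We take the branches that are positive on $[-1,1]$. All these functions have real coefficients, and are analytic and zero-free near the closed unit disc.

Choose $\rho$ with $1-\rho\in[\omega_0/(2m),\omega_0/m]$ so that no coefficient of $D_x\tau$ or $D_y\tau$ vanishes. This is possible because each coefficient is a nonzero polynomial in $\rho$. Let $J=\lceil m/(1-\rho)\rceil$.

> **Algorithm 1: Filtered step at $(x,y)$**
>
> **for** $t=0,\dots,J-1$ **do**
>
> 1. Set $z_t=[wM_yg_y/D_y]_t$.
> 2. With $\lambda=[D_x\tau]_t$, set $g_{x,t}=\lambda\,G_x\big(x,\ y+[D_xz]_t/\lambda\big)$.
> 3. Set $u_t=-[M_xg_x/D_x]_t$.
> 4. With $\lambda'=[D_y\tau]_t$, set $g_{y,t}=\lambda'\,G_y\big(x+[D_yu]_t/\lambda',\ y+[D_yz]_t/\lambda'\big)$.
>
> **return** $(\tilde u,\tilde z)=(1-\rho^2)\sum_{t<J}\rho^t(u_t,z_t)$.
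>
> In *dual mode*, step 2 is replaced by $g_{x,t}=0$.

Each step uses only quantities already computed. A call takes at most $2J$ rounds.

The filters explain the product in (2). The dual momentum must reach gain $\kappa$, and compression limits its order to $a_y$. This gives $\omega_1\approx\kappa^{-1/a_y}$. The primal momentum cancels the resulting lag with the factor $(\zeta+\omega_1)^2$, which costs a gain of $\omega_1^2$. Recovering that gain with a filter of order $a_x$ takes time $1/\omega_0\approx\kappa^{2/(a_xa_y)}$.

The server applies $D_\bullet$ before each query and removes it afterwards. The queried maps are affine, so this leaves the true gradient sequence unchanged. It only changes the norm in which the compression error is bounded.

The outer loop uses $\Lambda=400\eta^{-10}$, $\epsilon'=\alpha_x\epsilon/9$, and the number $P_0$ from Lemma 5 in Appendix B. To *refine at $x$* means to repeat $y\leftarrow y+\tilde z$ in dual mode until $\|y-y^*(x)\|\le\epsilon'/(4\sqrt{P_0})$ is guaranteed. The server keeps an upper bound on this distance. The bound starts at $R$, grows by $\kappa\|x'-x\|$ when $x$ moves to $x'$, and halves with each call by Lemma 5.

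> **Algorithm 2: Outer loop**
>
> Start from $x_0=0$, $y=0$. Let $T=\lceil48\Lambda^2\Delta/\epsilon'^2\rceil$.
>
> **for** $j=0,\dots,T-1$ **do**
>
> 1. Refine at $x_j$, then run Algorithm 1 at $(x_j,y)$ to obtain $\tilde u_j$.
> 2. Refine at $x_j+\tilde u_j$, and record $\|G_x(x_j+\tilde u_j,y)\|$.
> 3. Set $x_{j+1}=x_j+\tilde u_j/(3\Lambda)$.
>
> **return** the point $x_j+\tilde u_j$ with the smallest recorded norm.

## 4 Theoretical Analysis

We first state the lower bound. All proofs are in the appendices.

**Theorem 1.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $K\ge1$, $\alpha_x,\alpha_y\in(0,1]$, $\kappa\ge C_1$ and $L\Delta/\epsilon^2\ge C_1$. Let $d,d'$ be sufficiently large in terms of these parameters.*

*For every deterministic feedback-free algorithm that uses at most*

$$c_1\,\kappa^{q}\,\frac{L\Delta}{\epsilon^2}$$

*rounds, there are a dual-quadratic objective and compressors satisfying Assumptions 1–3 for which its output has $\|\nabla\Phi(\hat x)\|>\epsilon$. The workers can be taken identical, the compressors linear, and $y^*(0)=0$.*

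**Remark 1.** The hard compressors are linear, so compressing a linear combination of past gradients gives the same combination of past replies. Theorem 1 therefore also covers workers that compress their momentum without error feedback.

Let $\ell=\log(2+\kappa+L\Delta/\epsilon^2+LR/\epsilon)$. Below, $\mathrm{poly}$ denotes a fixed polynomial with absolute coefficients.

**Theorem 2.** *Suppose Assumptions 1–3 hold, $f$ is dual-quadratic, and $\epsilon^2\le L\Delta$. Then Algorithm 2, which is deterministic and feedback-free, returns $\hat x$ with $\|\nabla\Phi(\hat x)\|\le\epsilon$ within*

$$\kappa^{q}\,\frac{L\Delta}{\epsilon^2}\cdot\mathrm{poly}(\ell/\alpha)$$

*rounds.*

**Remark 2.** For fixed $\alpha_x,\alpha_y$, the deterministic feedback-free complexity of dual-quadratic problems is thus $\tilde\Theta(\kappa^qL\Delta/\epsilon^2)$. For equal parameters the exponent takes these values:

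| $\alpha$ | $1$ | $0.5$ | $0.2$ | $0.02$ | $\to0$ |
|---|---|---|---|---|---|
| $q$ | $1/2$ | $8/9$ | $\approx1.19$ | $\approx1.68$ | $\to2$ |

If only one gradient is compressed, then $q<1$ at every compression level. The exponent is also symmetric in $\alpha_x$ and $\alpha_y$, although the two players have different roles.

**Theorem 3.** *Suppose Assumptions 1–3 hold and $\epsilon^2\le L\Delta$. For general $f$, a deterministic feedback-free algorithm finds an $\epsilon$-stationary point of $\Phi$ within $\kappa^2(L\Delta/\epsilon^2)\,\mathrm{poly}(\ell/\alpha)$ rounds.*

**Remark 3.** Theorem 3 is the standard double-loop argument, and we include it for comparison. Together with Theorem 1, it places the optimal exponent for general objectives in $[q,2]$. Since $q\ge2-2(\sqrt{\alpha_x}+\sqrt{\alpha_y})$, the exponent $2$ of unaccelerated descent ascent is optimal among deterministic feedback-free algorithms in the limit of aggressive compression.

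**Corollary 1.** *In the setting of Theorem 2, suppose the workers may store their compression residuals and compress them again. Then $\alpha^{-1}\sqrt\kappa\,(L\Delta/\epsilon^2)\,\mathrm{poly}(\ell)$ rounds suffice.*

**Remark 4.** Theorem 1 concerns guarantees that hold for all compressors with given parameters. It is not a lower bound for a particular compressor such as Top-$k$, nor for randomized algorithms. Algorithm 2 establishes the exponent but is not tuned for practice. It uses exact arithmetic, uncompressed broadcasts and possibly distant query points, and its logarithmic factors are large.

## 5 Conclusion

For dual-quadratic problems and deterministic algorithms without error feedback, each worst-case compressor multiplies the optimal exponent of $\kappa$ by $\pi/(\pi-\arccos\sqrt{\alpha_\bullet})$. The lower bound carries over to the full nonconvex-strongly-concave class, where it becomes sharp in the exponent as both parameters tend to zero. On dual-quadratic problems, error feedback removes the loss in the exponent at a cost of $\tilde O(1/\alpha)$. The exact exponent for nonquadratic duals and the extension to randomized algorithms remain open.

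## Appendix A: Proof of Theorem 1

Both main proofs use the following fact. If $|\vartheta|\le\theta\le\pi/2$, then

$$|e^{i\vartheta}\cos\theta-1|^2=1+\cos^2\theta-2\cos\theta\cos\vartheta\le\sin^2\theta. \tag{5}$$

### A.1 The Inner Chain

**Lemma 1.** *For every real $n_1\ge2$, there exist:*

- *finite-dimensional Euclidean spaces $X,Y$, an integer $n\ge n_1^{2/a_x}$, and common subspaces $\{0\}=V_0\subseteq\dots\subseteq V_n$;*
- *linear maps $B:Y\to X$, $C:Y\to Y$, $S_x:X\to X$ and $S_y:Y\to Y$;*
- *unit vectors $b,b'\in X$,*

*such that, with $H=BC^{-1}B^\top$:*

1. *$\|B\|\le3$, $\ n_1^{-a_y}I\preceq C\preceq4I$, and $H\succeq I/18$.*
2. *$b'\perp V_n$, and $\chi\triangleq\langle b',H^{-1}b\rangle\in[1/2,18]$.*
3. *$\|I-S_\bullet\|^2\le1-\alpha_\bullet$.*
4. *If $t<n$, $\xi,y\in V_t$ and $s\in\mathbb R$, then $S_x(By-sb)$ and $S_y(B^\top\xi-Cy)$ lie in $V_{t+1}$.*

*Proof.* We first work in real $\ell^2(\mathbb Z)$, identified with Fourier series in $w$ on the unit circle. Operators act by multiplication, and transposition is complex conjugation.

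Put $n_0=4n_1^{2/a_x}\ge4n_1$, and for $j=0,1$ let $\rho_j=1-1/n_j$ and $d_j=1-\rho_jw$. Define

$$\Theta_x=\Big(\frac{d_0}{|d_0|}\Big)^{a_x-2},\qquad\Theta_y=\Big(\frac{d_1}{|d_1|}\Big)^{a_y-2},\qquad A=d_0^{a_x/2}d_1^{a_y/2-1},$$

$$B=\bar A\,\Theta_y,\qquad C=|d_1|^{a_y},\qquad b=\frac{\sqrt{1-\rho_0^2}}{\Theta_xd_0}.$$

All have real Fourier coefficients, and $\|b\|=1$.

*Norm bounds.* Since $|d_j|^2=n_j^{-2}+\rho_j|1-w|^2$, we have

$$|d_0|^2\le2|d_1|^2,\qquad|d_1|^2\le n_1^{-2}+|d_0|^2,\qquad n_j^{-1}\le|d_j|\le2 .$$

These give the bounds on $C$, and $|B|^2\le2|d_1|^{a_x+a_y-2}\le8$. Also $n_1^{-2}=(4/n_0)^{a_x}\le16|d_0|^{a_x}$ and $|d_0|^2\le2|d_0|^{a_x}$. Hence $H=|d_0|^{a_x}/|d_1|^2\ge1/18$.

*Compressors.* Since $\operatorname{Re}d_j>0$, we have $|\arg\Theta_\bullet|\le(2-a_\bullet)\pi/2=\arccos\sqrt{\alpha_\bullet}$. By (5), $S_\bullet=\sqrt{\alpha_\bullet}\,\Theta_\bullet$ satisfies item 3.

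*Propagation.* Direct multiplication gives

$$\Theta_xB=\bar d_0A/d_0,\qquad\Theta_y\bar B=A,\qquad\Theta_yC=\bar d_1d_1^{a_y-1}.$$

On the circle, $\bar d_j=1-\rho_j/w$. So these three functions contain no power of $w$ below $w^{-1}$. Moreover, $\Theta_xb$ contains no negative power. Starting from $V_0=\{0\}$, define

$$V_{t+1}=V_t+\mathbb R\,\Theta_xb+\Theta_xBV_t+\Theta_yB^\top V_t+\Theta_yCV_t .$$

Each $V_t$ is finite-dimensional and contains no power below $w^{-t}$. Item 4 holds by construction.

*The part not reached.* On the circle,

$$\xi^*\triangleq H^{-1}b=\sqrt{1-\rho_0^2}\;\frac{w-\rho_1}{w-\rho_0}\;d_1d_0^{-a_x}.$$

The only singularity of the right side in the closed disc is a simple pole at $\rho_0$. So for $j\ge1$, the coefficient of $w^{-j}$ is $\sqrt{1-\rho_0^2}\,\rho_0^{j-1}$ times

$$(\rho_0-\rho_1)(1-\rho_0\rho_1)(1-\rho_0^2)^{-a_x}\ge\frac3{4n_1}\cdot\frac1{n_1}\cdot\Big(\frac{n_0}2\Big)^{a_x}\ge1 .$$

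Let $n=\lfloor n_0/2\rfloor$, and let $b'$ be the normalized projection of $\xi^*$ onto the powers below $w^{-n}$. Then $b'\perp V_n$ and $\chi\ge\rho_0^n\ge1/2$. Also $\chi\le\|H^{-1}\|\le18$.

*Finite dimension.* Let

$$X=V_n+BV_n+\operatorname{span}\{b,b',\xi^*\},\qquad Y=V_n+B^\top V_n+CV_n+C^{-1}B^\top X .$$

Restrict $B,C,S_x,S_y$ to these spaces, and project their values orthogonally onto the appropriate space. This preserves items 3 and 4 and the bounds on $B$ and $C$.

For $\xi\in X$, the maximizer of $\langle\xi,By\rangle-\frac12\langle y,Cy\rangle$ over $\ell^2(\mathbb Z)$ lies in $Y$. Hence the new $H$ has the same quadratic form on $X$ as the old one. It therefore still satisfies $H\succeq I/18$ and $H\xi^*=b$. ∎

### A.2 The Outer Chain

Let $\psi(s)=\min\{|s|,\max(1-s,0)\}$, which is nonnegative and $1$-Lipschitz. With $s_0=1$, define

$$\Psi(s_1,\dots,s_T)=\sum_{i=1}^T\Big[\tfrac12(s_i-s_{i-1})^2+\int_{s_i}^\infty\psi\Big].$$

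Then $\Psi\ge0$ and $\Psi(0)=1/2+T/4$.

**Lemma 2.** *If $s_T=0$, then $\max_i|\partial_i\Psi(s)|\ge1/20$.*

*Proof.* Let $\delta=1/20$, and suppose $|\partial_i\Psi|<\delta$ for all $i$. Put $r_i=s_{i-1}-s_i$ and $r_{T+1}=0$. Since $\partial_i\Psi=r_{i+1}-r_i-\psi(s_i)$,

$$r_i<r_{i+1}-\psi(s_i)+\delta. \tag{6}$$

Suppose some $s_i\le-\delta$, and take the largest such $i$. Then $r_{i+1}<0$. Repeated use of (6) gives $s_0<s_1<\dots<s_i<0$, which is false. So every $s_i>-\delta$.

Let $k<T$ be the largest index with $s_k\ge1/2$, and consider $i>k$.

- If $|s_i|<\delta$, then $r_{i+1}<2\delta$, so $r_i<3\delta$.
- Otherwise $\psi(s_i)=s_i\ge\delta$, so $r_i<r_{i+1}$.

Backward induction gives $r_i<3\delta$ for all $i>k$. Thus $\psi(s_{k+1})=s_{k+1}>1/2-3\delta$. Now (6) gives $r_{k+1}<7\delta-1/2<0$, which contradicts $s_k>s_{k+1}$. ∎

### A.3 The Hard Instance

Let $x=(s_i,\xi_i)_{i\le T}\in(\mathbb R\times X)^T$ and $y=(y_i)_{i\le T}\in Y^T$. With $p_i=s_{i-1}b+s_ib'$, define

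$$f(x,y)=\chi\Psi(s)+\sum_{i=1}^T\Big[\langle\xi_i,By_i-p_i\rangle-\tfrac12\langle y_i,Cy_i\rangle+\tfrac12\langle p_i,H^{-1}p_i\rangle\Big].$$

This function is dual-quadratic and $\mu_0$-strongly concave, where $\mu_0=n_1^{-a_y}$. It is $L_0$-smooth for an absolute constant $L_0\ge1$, because all blocks are bounded and each variable occurs in at most two consecutive summands. Also $y^*(0)=0$, and

$$\Phi(x)=\chi\Psi(s)+\tfrac12\sum_i\big\langle H\xi_i-p_i,\,H^{-1}(H\xi_i-p_i)\big\rangle .$$

So $\Phi\ge0$ and $\Phi(0)\le23T$. Differentiating gives

$$\chi\,\partial_i\Psi=\partial_{s_i}\Phi+\langle H^{-1}b',\nabla_{\xi_i}\Phi\rangle+\langle H^{-1}b,\nabla_{\xi_{i+1}}\Phi\rangle,$$

where the last term is absent for $i=T$. Lemmas 1 and 2 now yield

$$s_T=0\quad\Longrightarrow\quad\|\nabla\Phi(x)\|\ge c_0\triangleq1/1480. \tag{7}$$

**One stage per round.** Let the primal compressor act as $S_x$ on each $\xi_i$ and as the identity on $s$. Let the dual compressor act as $S_y$ on each $y_i$.

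For $1\le i\le T$ and $0\le t<n$, define *stage* $(i-1)n+t$ as the subspace in which:

- all variables with index below $i$ are free;
- $\xi_i,y_i\in V_t$;
- $s_i$ and all variables with index above $i$ are zero.

Stage $Tn$ is the whole space. The stages are nested, and each is the product of a primal and a dual subspace.

We claim that the compressed gradient at a point of one stage lies in the next stage. The terms $s_{i-1}s_i$ in $f$ cancel, by the definition of $\chi$. So the terms that involve only $s$ form a sum of univariate functions, each with derivative zero at zero.

Take a point of stage $(i-1)n+t$. Since $b'\perp V_n$, we get $\partial_{s_i}f=-\langle b',\xi_i\rangle=0$. All gradient blocks with index above $i$ vanish. The remaining blocks with index $i$ are $By_i-s_{i-1}b$ and $B^\top\xi_i-Cy_i$, and item 4 of Lemma 1 maps them into $V_{t+1}$. This proves the claim.

**Arbitrary deterministic algorithms.** For linear isometries $U,W$ into $\mathbb R^d,\mathbb R^{d'}$, consider

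$$f(U^\top x,W^\top y)-\tfrac{\mu_0}2\|y-WW^\top y\|^2 .$$

Transport the compressors by $U$ and $W$, and let them be the identity on the orthogonal complements. They remain linear contractions, so Assumption 3 holds. Give this objective to every worker.

We construct $U,W$ while running the algorithm. Number the queries from $0$. When query $j$ arrives, the isometries have been defined on stage $j$. Extend them to stage $j+1$, using new directions orthogonal to all queries so far. This is possible when $d,d'$ are large enough.

All later directions will also be orthogonal to query $j$. So its image under $(U^\top,W^\top)$ lies in stage $j$. By the claim, its reply depends only on the parts of $U,W$ already defined.

Treat the output as one more query, and complete $U,W$ in the same way. This gives a fixed instance consistent with all replies. If fewer than $Tn$ rounds were used, the output has $s_T=0$, and (7) applies.

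**Scaling.** Take $n_1=(\kappa/L_0)^{1/a_y}$, which is at least $2$ when $\kappa\ge4L_0$. Replace the objective $f$ by $(L\lambda^2/L_0)f(\cdot/\lambda)$, with $\lambda=2L_0\epsilon/(c_0L)$. The new objective is $L$-smooth and $\mu$-strongly concave, and the bound in (7) becomes $2\epsilon$.

Its initial gap is at most $\Delta$ for $T=\lfloor c_0^2L\Delta/(92L_0\epsilon^2)\rfloor$, which is positive when $C_1$ is large. Finally, $n\ge(\kappa/L_0)^q\ge\kappa^q/L_0^2$. This proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

Recall that $L=1$, so $\|B\|\le1$, $I/\kappa\preceq C\preceq I$ and $\|H\|\le\kappa$. Complex inner products are linear in the first argument. Define

$$Q_\bullet(g,v)=\|g-v\|^2-(1-\alpha_\bullet)\|v\|^2 .$$

Condition (3) says that $Q_\bullet\le0$ when $g$ is the reply and $v$ is the true gradient.

### B.1 An Inequality on the Unit Disc

Let $\nu_x=NM_x/|D_x|^2$ and $\nu_y=w\bar NM_y/|D_y|^2$. Then $|\nu_x|=t_x$ and $|\nu_y|=|w|t_y$.

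**Lemma 3.** *For $|w|\le1$:*

1. *$\operatorname{Re}N\ge\eta|N|$, $\ 1\le|E|\le2^m$, and $|\nu_x-1|^2\le\alpha_x-2\eta^2$.*
2. *If $|\zeta|\le\omega_1/\eta$, then $|M_y|\ge\kappa\eta^{-3}|E|$.*
3. *If $\omega_1/\eta\le|\zeta|\le\eta^2/3$, then $|\nu_y-1|^2\le\alpha_y-2\eta^2$.*
4. *If $|\zeta|\ge\eta^2/3$, then $|M_x|,|M_y|\le\eta^3$.*

*Proof.* We have $\operatorname{Re}\zeta\ge0$, and by symmetry we may assume $\operatorname{Im}\zeta\ge0$. Let $\vartheta_j=\arg(\zeta+\omega_j)$. Then $0\le\vartheta_1\le\vartheta_0\le\pi/2$, so $|\vartheta_0-2\vartheta_1|\le\pi/2$. Hence $\operatorname{Re}N\ge\sin(\eta\pi/2)|N|\ge\eta|N|$.

The fraction inside $E$ has nonnegative real part and modulus at most one. This gives the bounds on $|E|$.

Next,

$$|\arg(NM_x)|=|(\hat a_x-1+\eta)\vartheta_0-2\eta\vartheta_1|\le(\hat a_x-1+\eta)\tfrac\pi2\le\varphi_x-2\eta .$$

For either player,

$$\alpha_\bullet-\sin^2(\varphi_\bullet-2\eta)=\sin(2\eta)\sin(2\varphi_\bullet-2\eta)\ge\sin^2(2\eta)\ge3\eta^2. \tag{8}$$

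Together with (5), this completes item 1.

For item 2, $|\zeta+\omega_1|\le2\omega_1/\eta$. So $|M_y/E|\ge\eta^8(\eta/2)^2\kappa\eta^{-14}\ge\kappa\eta^{-3}$.

Now let $|\zeta|\ge\omega_1/\eta$. The inequality $|\log(1+z)|\le|z|$ for $\operatorname{Re}z\ge0$ gives $|\log E|\le\eta$ and $\vartheta_0-\vartheta_1\le\eta$. We have

$$\arg(\bar NM_y)=-(\hat a_y-1)\vartheta_1-(\vartheta_0-\vartheta_1)+\eta(\vartheta_0-2\vartheta_1)+\arg E .$$

Its absolute value is at most $(\hat a_y-1+\eta)\pi/2+2\eta\le\varphi_y-2\eta$. In the range of item 3, (5) and (8) give $|\nu_y/w-1|^2\le\alpha_y-3\eta^2$. Replacing $\nu_y/w$ by $\nu_y$ increases the left side by at most $3|\zeta|\le\eta^2$. This proves item 3.

In the range of item 4, $|\zeta+\omega_j|^{-\hat a_\bullet}\le9\eta^{-4}$. So $|M_x|\le81\eta^4$ and $|M_y|\le9e^\eta\eta^4$, and both are at most $\eta^3$. ∎

**Lemma 4.** *Fix $|w|\le1$, a complex number $\tau$, and complex vectors $c,g_x,g_y$. Put*

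$$u=-\frac{M_xg_x}{D_x},\quad z=\frac{wM_yg_y}{D_y},\quad v_x=D_x(\tau c+Bz),\quad v_y=D_y(B^\top u-Cz).$$

*Then*

$$\frac{\eta^2}2\sum_{\bullet}\big(\|g_\bullet\|^2+\|v_\bullet\|^2\big)\le Q_x(g_x,v_x)+Q_y(g_y,v_y)-2\operatorname{Re}\big(N\bar\tau\langle u,c\rangle\big). \tag{9}$$

*Proof.* The definitions give

$$\langle u,v_x/D_x\rangle=\bar\tau\langle u,c\rangle+\langle v_y/D_y,z\rangle+\langle Cz,z\rangle .$$

Multiply by $2N$ and take real parts. The right side of (9) then equals $I_x+I_y+2\operatorname{Re}N\,\langle Cz,z\rangle$, where

$$I_\bullet=\|g_\bullet\|^2+2\operatorname{Re}\big((\nu_\bullet-1)\langle g_\bullet,v_\bullet\rangle\big)+\alpha_\bullet\|v_\bullet\|^2 .$$

The term containing $C$ is nonnegative.

Suppose $|\nu_\bullet-1|^2\le\alpha_\bullet-2\eta^2$. This is at most $(1-\eta^2)(\alpha_\bullet-\eta^2)$, so $I_\bullet\ge\eta^2(\|g_\bullet\|^2+\|v_\bullet\|^2)$. By Lemma 3, this always applies to $I_x$, and it applies to $I_y$ in the range of item 3. In the other two ranges we use $|\nu_y-1|\le2$.

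If $|\zeta|\le\omega_1/\eta$, then $|w|^2\ge1/2$, and

$$2\operatorname{Re}N\,\langle Cz,z\rangle\ge\frac{2\eta|N|}{\kappa}\|z\|^2=\frac{2\eta t_y|w|^2|M_y|}\kappa\|g_y\|^2\ge\frac{\|g_y\|^2}\eta\ge\frac8{\alpha_y}\|g_y\|^2 .$$

Adding this to $I_y$ gives at least $\|g_y\|^2+\frac{\alpha_y}2\|v_y\|^2$.

If $|\zeta|\ge\eta^2/3$, then

$$\|v_y\|\le\sqrt{|M_xM_y|\,t_x/t_y}\,\|g_x\|+|M_y|\,\|g_y\|\le\eta^2(\|g_x\|+\|g_y\|).$$

Therefore

$$I_y\ge\tfrac12\|g_y\|^2-8\|v_y\|^2\ge\tfrac12\|g_y\|^2+\|v_y\|^2-18\eta^4(\|g_x\|^2+\|g_y\|^2).$$

Since $18\eta^4\le\eta^2/2$, adding the bound on $I_x$ proves (9). ∎

### B.2 The Guarantee of Algorithm 1

**Lemma 5.** *Let $c=\nabla\Phi(x)$ and $r=\|y-y^*(x)\|$. There is $P_0=(\kappa/\eta)^{O(1)}\ge1$ such that Algorithm 1 returns $\tilde u$ with*

$$\|\tilde u\|^2+\|c+H\tilde u\|^2\le-\Lambda\langle c,\tilde u\rangle+P_0r^2. \tag{10}$$

*In dual mode, it returns $\tilde z$ with $\|y+\tilde z-y^*(x)\|\le r/2$.*

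*Proof.* Below, $P$ denotes a quantity $(\kappa/\eta)^{O(1)}$ that may change between occurrences. Its exponent is absolute and does not depend on $C_0$. On the closed disc, $|N|$, $|M_x|$, $|M_y/E|$ and their reciprocals are at most $P$. We choose $C_0$ last, so that $(2/3)^m$ is small compared with each of the finitely many factors $1/P$ that arise.

*Step 1: the signals are analytic.* For the analysis, continue the loop forever, with exact gradients from time $J$ on. Let $z^*=y^*(x)-y$. Let $v_{\bullet,t}$ be the value that $g_{\bullet,t}$ would have if that reply were exact. By (4),

$$v_x=D_x\big(\tau c+B(z-\tau z^*)\big),\qquad v_y=D_y\big(B^\top u-C(z-\tau z^*)\big). \tag{11}$$

By (3), $Q_\bullet(g_{\bullet,t},v_{\bullet,t})\le0$ for every $t$. The error $e=g-v$ is a polynomial in $w$.

Let $\mathcal L(w)$ be the linear map $(g_x,g_y)\mapsto(v_x,v_y)$ of Lemma 4 with $\tau=0$. If $g=\mathcal L(w)g$ for some $|w|\le1$, then the right side of (9) is nonpositive, so $g=0$. Thus $I-\mathcal L(w)$ is invertible on the closed disc.

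By (11), the formal series $(I-\mathcal L)g$ equals $e$ plus a function analytic near the closed disc. Hence $g$ is analytic there, and so are $u,z,v$.

*Step 2: integration.* Write $\|\cdot\|_2$ for the normalized $L^2$ norm on the unit circle, and put $\beta=1-\rho^2$. For a function $F$ analytic near the closed disc, we use the standard identities

$$\int F\bar\tau=F(\rho),\qquad\beta\|F(\rho)\|^2\le\|F\|_2^2,\qquad\|\tau\|_2^2=\tau(\rho)=1/\beta .$$

On the circle, set $e'=\tau D_yz^*/(wM_y)$ and $\hat g_y=g_y-e'$. Then $z-\tau z^*=wM_y\hat g_y/D_y$. By (11), Lemma 4 applies to $(g_x,\hat g_y)$ with the actual $v_x,v_y$. Since $|E|\ge1$, we have $\beta\|e'\|_2^2\le Pr^2$.

Parseval's identity gives $\int Q_x(g_x,v_x)\le0$ and

$$\int Q_y(\hat g_y,v_y)\le2\|v_y\|_2\|e'\|_2+\|e'\|_2^2\le\frac{\eta^2}4\|v_y\|_2^2+\frac5{\eta^2}\|e'\|_2^2 .$$

Define $u^\circ=\beta u(\rho)$, $z^\circ=\beta z(\rho)$ and

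$$\mathcal E=\frac\beta{N(\rho)}\big(\|g_x\|_2^2+\|\hat g_y\|_2^2+\|v_x\|_2^2+\|v_y\|_2^2\big).$$

Integrating (9) over the circle yields

$$\mathcal E\le-8\eta^{-2}\langle c,u^\circ\rangle+Pr^2. \tag{12}$$

*Step 3: evaluation at $\rho$.* Since $1-\rho\le\omega_0/m$ and $\omega_0^{\hat a_x}=\omega_1^2$, we have $\eta^8/4\le M_x(\rho)\le4\eta^8$. By Lemma 3, $M_y(\rho)\ge E(\rho)\ge(3/2)^m$.

Put $F_x=c+B(z^\circ-z^*)$ and $F_y=B^\top u^\circ-C(z^\circ-z^*)$. By (11), $F_\bullet=\beta v_\bullet(\rho)/D_\bullet(\rho)$. The point evaluation bound gives

$$\|u^\circ\|^2\le4\eta^8\mathcal E,\qquad\|F_x\|^2\le4\eta^{-8}\mathcal E,\qquad\|F_y\|^2\le(2/3)^m\mathcal E. \tag{13}$$

We have $c+Hu^\circ=F_x+BC^{-1}F_y$ and $\kappa^2(2/3)^m\le1$. Hence

$$\|u^\circ\|^2+\|c+Hu^\circ\|^2\le10\eta^{-8}\mathcal E. \tag{14}$$

In particular, $\|c\|^2\le P\mathcal E$.

*Step 4: truncation.* The bounds on the filters give $\beta\|u\|_2^2\le P\mathcal E$ and $\beta\|z\|_2^2\le2^mP(\mathcal E+r^2)$. Since $\rho^{2J}\le e^{-2m}$, the Cauchy–Schwarz inequality gives

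$$\|\tilde u-u^\circ\|^2\le2^{-m}P\mathcal E,\qquad\|\tilde z-z^\circ\|^2\le2^{-m}P(\mathcal E+r^2). \tag{15}$$

For $C_0$ large, it follows that $|\langle c,\tilde u-u^\circ\rangle|\le\eta^2\mathcal E/16$. Then (12) gives

$$\mathcal E\le-16\eta^{-2}\langle c,\tilde u\rangle+Pr^2 .$$

By (14) and (15), $\|\tilde u\|^2+\|c+H\tilde u\|^2\le25\eta^{-8}\mathcal E$. Combining the last two inequalities proves (10).

*Step 5: dual mode.* Here $u=0$. The run coincides with an ordinary run on the objective $(x',y')\mapsto f(x,y')$, for which $B=0$ and $c=0$. Then (12) gives $\mathcal E\le Pr^2$, and (13) gives $\|z^\circ-z^*\|^2\le\kappa^2(2/3)^mPr^2$. With (15), this yields $\|\tilde z-z^*\|\le r/2$ for $C_0$ large. ∎

### B.3 The Outer Loop

Fix an iteration. Write $u=\tilde u_j$, $c=\nabla\Phi(x_j)$ and

$$A_j=-\langle c,u\rangle,\qquad\Gamma_j=\|u\|^2+\|c+Hu\|^2 .$$

By Lemma 5 and the refinement accuracy, $\Lambda A_j\ge\Gamma_j-\epsilon'^2/16$. Also $\langle u,Hu\rangle=A_j+\langle u,c+Hu\rangle\le A_j+\Gamma_j/2$.

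The function $h$ is $1$-smooth, and $\Phi-h$ has Hessian $H$. With $\gamma=1/(3\Lambda)$, we therefore have

$$\Phi(x_{j+1})-\Phi(x_j)\le-\Big(\gamma-\frac{\gamma^2}2\Big)A_j+\frac34\gamma^2\Gamma_j\le-\frac{\Gamma_j-\epsilon'^2/4}{12\Lambda^2}.$$

Summing gives $\sum_j\Gamma_j\le12\Lambda^2\Delta+T\epsilon'^2/4\le T\epsilon'^2/2$. So for some $j$,

$$\|\nabla\Phi(x_j+\tilde u_j)\|\le\|c+Hu\|+\|u\|\le\sqrt{2\Gamma_j}\le\epsilon' .$$

After refinement, $\nabla_xf$ is within $\epsilon'$ of $\nabla\Phi$. By (3),

$$\tfrac{\alpha_x}2\|\nabla_xf\|\le\|G_x\|\le2\|\nabla_xf\|. \tag{16}$$

Hence the smallest recorded norm is at most $4\epsilon'$. The returned point satisfies $\|\nabla\Phi\|\le8\epsilon'/\alpha_x+\epsilon'\le\epsilon$.

It remains to count rounds. Every $\|\tilde u_j\|^2$ is at most $T\epsilon'^2/2$, so each refinement needs $O(\ell+\log(1/\eta))$ calls. Since $2/(\hat a_x\hat a_y)\le\min\{2,q+16\eta\}$ and $\kappa^\eta\le e$,

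$$J\le3m^2/\omega_0=3m^2(\kappa\eta^{-14})^{2/(\hat a_x\hat a_y)}\le3e^{16}m^2\eta^{-28}\kappa^q .$$

Finally, $T=O(\eta^{-20}\alpha^{-2}\Delta/\epsilon^2)$ and $1/\eta=O(\ell/\alpha)$. Restoring $L$ proves Theorem 2. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Let $L=1$ and $\epsilon'=\alpha_x\epsilon/9$. For any $M$-smooth function $F$ and any vector $g$,

$$F(x-g/M)\le F(x)-\frac{\|\nabla F(x)\|^2-\|g-\nabla F(x)\|^2}{2M}. \tag{17}$$

By (3), (17) and strong concavity, the update $y\leftarrow y+G_y(x,y)$ multiplies the dual gap by at most $1-\alpha_y/\kappa$. At each $x$, repeat this update until $\|y-y^*(x)\|\le\alpha_x\epsilon'/8$ is guaranteed. Then query $g=G_x(x,y)$.

If $\|g\|\le4\epsilon'$, stop. By (16), $\|\nabla\Phi(x)\|\le\epsilon$.

Otherwise $\|\nabla\Phi(x)\|>\epsilon'$, and $\|g-\nabla\Phi(x)\|\le(1-\alpha_x/4)\|\nabla\Phi(x)\|$. By (17), the step $x\leftarrow x-g/(2\kappa)$ lowers $\Phi$ by at least $\alpha_x\epsilon'^2/(16\kappa)$.

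So there are $O(\kappa\Delta/(\alpha_x^3\epsilon^2))$ outer steps. Throughout, $\|\nabla\Phi\|^2\le4\kappa\Delta$, which bounds the movement of $y^*(x)$ in one step. Each warm-started inner loop therefore takes $O((\kappa/\alpha_y)(\ell+\log(1/\alpha)))$ rounds. ∎

*Proof of Corollary 1.* Answer each query in $n$ rounds. Each worker first sends its compressed gradient, and in each later round sends the compression of its remaining residual. The server adds the averaged messages.

Applying Assumption 3 to the successive residuals shows that the sum satisfies (3) with both parameters equal to $\alpha'=1-(1-\alpha)^n$. Take $n=\lceil2\alpha^{-1}\log(2\log(e\kappa))\rceil$. Then $\sqrt{1-\alpha'}\le1/(2\log(e\kappa))$.

Hence $\alpha'\ge3/4$, and the exponent (2) for $\alpha'$ is $1/2+O(1/\log(e\kappa))$. Theorem 2 gives $\sqrt\kappa\,(L\Delta/\epsilon^2)\,\mathrm{poly}(\ell)$ queries, each of which costs $n$ rounds. ∎
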